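\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Id}{\operatorname{Id}_n}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\USet}{\mathbb{U}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Loss}{\mathcal{E}}
\newcommand{\CD}{{}^C\!D^\alpha}
\newcommand{\im}{\operatorname{Im}}

\title{Feedback Control with a Truncated History in Linear Fractional-Order Systems: Sharp Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the motion history a feedback control needs in a linear system with a Caputo derivative of order $\alpha\in(0,1)$ and a Bolza cost functional whose terminal term is locally Lipschitz.
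The controller takes over at an intermediate time $t_\ast$, after an unknown admissible control has acted.
It observes the state with an error of at most $\delta$, and only from a time $a\le t_\ast$ onwards.
Put $L=\ln(1/\delta)$.
If the whole history is observed, Gomoyunov's informational image guarantees a loss $O(\delta)$ relative to the optimal result.
If an initial piece of the history is missing, we obtain the loss $O(L^{-\alpha/4}e^{-\sqrt{gL}})$ for $a<t_\ast$ and $O((\ln L/L)^2)$ for $a=t_\ast$.
If $a<t_\ast$ and the control is also recorded from the time $a$, the loss is at most $\delta^{\gamma+o(1)}$.
The numbers $g>0$ and $\gamma\in(0,1)$ are explicit functions of one cross-ratio.
We prove matching lower bounds, valid for all strategies, for fully actuated systems with the terminal cost $-|\langle l,x\rangle|$ under a nondegeneracy condition.
In such problems, forgetting an arbitrarily short initial piece of the state history rules out every power estimate in $\delta$, unless past controls are recorded.
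\end{abstract}

\section{Introduction}

We consider a control system described on an interval $[t_0,\vartheta]$ by a linear differential equation with the Caputo derivative of order $\alpha\in(0,1)$.
The cost is a function of the terminal state plus an integral of a function of the control.
Gomoyunov \cite{G} reduced this problem to one for an ordinary differential equation and constructed an optimal positional strategy in the sense of \cite{KS}.
The strategy uses a single $n$-dimensional vector, the informational image of the current position.
This vector, however, is computed from the entire history of the state.
We ask how far the construction can be improved by discarding a part of the history.

The question arises when a positional strategy is started at a time $t_\ast>t_0$ from a position that it has not produced itself.
Suppose that the state is recorded only from a time $a\in[t_0,t_\ast]$, with an error of at most $\delta$, and put $L=\ln(1/\delta)$.
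We find the following rates for the least loss, relative to the optimal result, that can be guaranteed for all positions reachable at the time $t_\ast$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Record available at the time $t_\ast$ & Loss as $\delta\to0$\\
\hline
states on $[t_0,t_\ast]$ & $\delta$\\
states and controls on $[a,t_\ast]$, $t_0<a<t_\ast$ & $\delta^{\gamma+o(1)}$\\
states on $[a,t_\ast]$, $t_0<a<t_\ast$ & $L^{-\alpha/4}\exp(-\sqrt{gL})$\\
current state only & $(\ln L/L)^2$\\
\hline
\end{tabular}
\end{center}
Here
\begin{equation}\label{constants}
\gamma=\frac2\pi\arcsin k,\qquad g=\ln\frac{1+k}{1-k},\qquad
k=\sqrt{\frac{(t_\ast-a)(\vartheta-t_0)}{(t_\ast-t_0)(\vartheta-a)}}.
\end{equation}
As upper bounds, these rates hold for every problem from \cite{G} with a locally Lipschitz terminal cost (Theorem~\ref{Th_upper}).
Our main result is that none of them can be improved in this class.
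They are attained when the control enters additively and ranges over a ball, the terminal cost is $-|\langle l,x\rangle|$, and a nondegeneracy condition holds (Theorem~\ref{Th_lower}).
For the last row we also find the asymptotic constant.
The absence of a power rate in the last two rows persists for a strongly convex quadratic cost (Theorem~\ref{Th_convex}).

The forgotten history acts on the motion through a function that is analytic in time.
This function can be measured only where the control is known, and it has to be extrapolated up to $\vartheta$.
A controller without a record of past controls must therefore observe the system for a while, and during that time it may steer in the wrong direction.
The last two rates come from the balance between this delay and the error of extrapolation.

Optimal feedback controls from arbitrary positions were constructed in \cite{G_DPP,G_sens,G_LQ}, in each case with the whole history available.
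An approach through approximating systems is developed in \cite{GL}.
The influence of an unknown past is known as the initialization problem \cite{LH}, and the short-memory principle \cite{Pod} estimates the error of simply neglecting the distant past.
More recently, an example separating full-history controllers from current-state controllers in a stochastic safety problem was given in \cite{Safety}, and lower bounds on the number of states in models of fractional long memory were proved in \cite{Song}.
We know of no earlier bounds for the loss considered here.

Our tools come from the theory of ill-posed problems.
It is classical that the error of analytic continuation obeys a power law whose exponent is a harmonic measure; see \cite{Ran,Tref,GH}.
The exponent $\gamma$ is of this kind.
Analyticity of the kernel is also a known route to quantitative unique continuation for nonlocal operators \cite{GR}.
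The use of two opposite indistinguishable objects is standard in optimal recovery \cite{MR}.
The control problem adds two requirements: the observation interval shrinks together with $\delta$, and the extremal functions must come from motions with bounded controls.

Sect.~\ref{sec_upper} states the problem, estimates how accurately the informational image can be recovered, and derives the upper bounds.
Sect.~\ref{sec_lower} constructs almost unobservable histories and gives the lower bounds and an example.
All proofs are collected in the Appendix.

\section{Control with a Truncated History}\label{sec_upper}

\subsection{Preliminaries}

Fix $n\in\mathbb N$, $\alpha\in(0,1)$, $t_0<\vartheta$, and $R_x>0$.
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and put
\[
(I^\alpha\varphi)(t)=\frac1{\Gamma(\alpha)}\int_{t_0}^t\frac{\varphi(\tau)}{(t-\tau)^{1-\alpha}}\,\rd\tau,
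\qquad
(\CD x)(t)=\frac{\rd}{\rd t}\big(I^{1-\alpha}(x(\cdot)-x(t_0))\big)(t).
\]
The class $AC^\alpha$ consists of the functions $x=x(t_0)+I^\alpha\varphi$ with $\varphi\in L^\infty$.
For such a function, $\CD x=\varphi$ almost everywhere.

The system is
\begin{equation}\label{system}
(\CD x)(t)=A(t)x(t)+f(t,u(t)),\quad x(t)\in\R^n,\quad u(t)\in\USet,\quad t\in[t_0,\vartheta].
\end{equation}
The cost is defined below by functions $\sigma\colon\R^n\to\R$ and $\chi\colon[t_0,\vartheta]\times\USet\to\R$.
Our assumptions are:
\begin{description}
\item[$(A.1)$] The matrix function $A$ is measurable and essentially bounded.
\item[$(A.2)$] The set $\USet$ is a compact subset of a Euclidean space, and $f$ and $\chi$ are continuous.
\item[$(A.3)$] The function $\sigma$ is locally Lipschitz.
\end{description}
These are the assumptions of \cite{G}, except that $\sigma$ is only continuous there.
By $\U(t',t'')$ we denote the set of measurable functions $[t',t'')\to\USet$.
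An initial value $x(t_0)=x_0$ and a control from $\U(t_0,\vartheta)$ determine a unique motion in $AC^\alpha$; see \cite[Sect.~2.2]{G}.

We use the representation formula from \cite{G_repr}, as stated in \cite[Sect.~2.3]{G}, after collecting the terms that contain the initial value.
There is a continuous matrix function $F(t,\tau)$, $t_0\le\tau\le t\le\vartheta$, with $F(t,t)=\Id/\Gamma(\alpha)$ and the following property.
Let $y\in AC^\alpha$ satisfy $\CD y=Ay+\varphi$ almost everywhere on $[b,\vartheta]$, where $b\in[t_0,\vartheta)$ and $\varphi\in L^\infty$.
Then, for $t\in(b,\vartheta]$,
\begin{multline}\label{repr}
y(t)=\Big(\Id+\int_b^t\frac{F(t,\tau)A(\tau)}{(t-\tau)^{1-\alpha}}\,\rd\tau\Big)y(b)\\
+\int_b^t\frac{F(t,\tau)}{(t-\tau)^{1-\alpha}}\Big(m_b(\tau)-\frac{y(b)}{\Gamma(1-\alpha)(\tau-b)^\alpha}+\varphi(\tau)\Big)\rd\tau,
\end{multline}
where
\begin{equation}\label{memory}
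m_b(\tau)=\frac1{\Gamma(1-\alpha)}\Big(\frac{y(t_0)}{(\tau-t_0)^\alpha}+\alpha\int_{t_0}^b\frac{y(\xi)}{(\tau-\xi)^{1+\alpha}}\,\rd\xi\Big),\qquad\tau>b.
\end{equation}
Taking $b=t_0$, we see that the motions with $\|x_0\|\le R_x$ are uniformly bounded.
By \eqref{system}, so are their Caputo derivatives.

\subsection{Statement of the Problem}

Fix $t_\ast\in(t_0,\vartheta)$ and $a\in[t_0,t_\ast]$.
A \emph{past} is a pair $\omega=(x_0,v(\cdot))$ with $\|x_0\|\le R_x$ and $v(\cdot)\in\U(t_0,t_\ast)$.
For $u(\cdot)\in\U(t_\ast,\vartheta)$, let $x(\cdot\mid\omega,u)$ be the motion that starts from $x_0$ and is driven by $v$ before $t_\ast$ and by $u$ afterwards.
The cost and the optimal result are
\[
J(\omega,u)=\sigma\big(x(\vartheta\mid\omega,u)\big)+\int_{t_\ast}^\vartheta\chi(t,u(t))\,\rd t,
\qquad
\rho(\omega)=\inf_{u\in\U(t_\ast,\vartheta)}J(\omega,u).
\]

The controller does not know $\omega$.
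It receives the record $\widetilde x(t)=x(t)+\nu(t)$, $t\ge a$, where the error $\nu$ is continuous and $\|\nu(t)\|\le\delta$.
A \emph{control law} $\{U,\Delta\}$ consists of a finite partition $\Delta=\{\tau_j\}$ of $[t_\ast,\vartheta]$ and an arbitrary $\USet$-valued map $U$.
It forms the control
\[
u(t)=U\big(\tau_j,\widetilde x|_{[a,\tau_j]}\big),\qquad t\in[\tau_j,\tau_{j+1}).
\]
No regularity of $U$ is required.
Both $U$ and $\Delta$ may depend on $\delta$, $a$, and $t_\ast$, so the accuracy parameter of \cite{G} need not be written.
The \emph{least guaranteed loss} is
\[
\Loss(\delta)=\inf_{\{U,\Delta\}}\ \sup_{\omega,\,\nu}\ \big(J(\omega,u)-\rho(\omega)\big).
\]
We denote by $\Loss^+(\delta)$ the same quantity when $U$ is also given the exact values of $v$ on $[a,t_\ast)$.

Throughout, $\delta\in(0,1)$ and $L=\ln(1/\delta)$.
The letters $c$ and $C$ stand for positive constants that may change from line to line and depend only on the data of the problem, including $t_\ast$ and $a$.
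The notation $X\asymp Y$ means that $cY\le X\le CY$ for small $\delta$.

\subsection{Recovery of the Informational Image}

Formula \eqref{repr} with $b=t_\ast$ gives the reduction from \cite{G}:
\begin{equation}\label{reduction}
x(\vartheta\mid\omega,u)=z(\omega)+\int_{t_\ast}^\vartheta\frac{F(\vartheta,t)f(t,u(t))}{(\vartheta-t)^{1-\alpha}}\,\rd t.
\end{equation}
The vector $z(\omega)$ does not depend on $u$.
It is the informational image of the position reached at the time $t_\ast$.

For two pasts $\omega=(x_0,v)$ and $\omega'=(x_0',v')$, the difference
\begin{equation}\label{difference}
y(\cdot)=x(\cdot\mid\omega,u)-x(\cdot\mid\omega',u)
\end{equation}
does not depend on $u$, and $y(\vartheta)=z(\omega)-z(\omega')$.
For $b\in[t_\ast,\vartheta)$, the uncertainty that remains after observation up to the time $b$ is
\[
r(b,\delta)=\sup\big\{\|z(\omega)-z(\omega')\|\colon\ \|y(t)\|\le2\delta\text{ for }t\in[a,b]\big\}.
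\]
Let $r^+(b,\delta)$ be the same supremum over the pairs with $v=v'$ on $[a,t_\ast)$.
If $a=t_\ast$, then $r^+=r$.

The first proposition isolates the effect of the unobserved interval $[t_0,a]$.

\begin{proposition}\label{Pr_structure}
Let $s\in\{a,t_\ast\}$ and $b\in[t_\ast,\vartheta)$.
Suppose that $v=v'$ on $[s,t_\ast)$ and that the function \eqref{difference} satisfies $\|y(t)\|\le2\delta$ on $[a,b]$.
Then $m_a(t)=(t-a)^{-\alpha}S(t)$ for $t>a$, where
\begin{equation}\label{S}
S(t)=\frac1{\Gamma(1-\alpha)}\Big(y(t_0)+\frac1{\Gamma(\alpha)}\int_{t_0}^a\frac{(a-\xi)^\alpha(\CD y)(\xi)}{t-\xi}\,\rd\xi\Big).
\end{equation}
Moreover,
\begin{gather}
\Big\|\int_{t'}^{t''}\frac{S(t)}{(t-a)^\alpha}\,\rd t\Big\|\le C\delta,\qquad s\le t'\le t''\le b,\label{means}\\
\|y(\vartheta)\|\le C\delta+C\int_b^\vartheta\frac{\|S(t)\|\,\rd t}{(t-a)^\alpha(\vartheta-t)^{1-\alpha}}
\le C\Big(\delta+\sup_{t\in(b,\vartheta]}\|S(t)\|\Big).\label{terminal}
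\end{gather}
\end{proposition}

Thus $S$ is small in the mean on $[s,b]$, and we have to estimate it on $(b,\vartheta]$.
For $t_0<a'<b<\vartheta$, put
\[
\gamma(a',b)=\frac2\pi\arcsin\sqrt{\frac{(b-a')(\vartheta-t_0)}{(b-t_0)(\vartheta-a')}}.
\]
The number $\gamma$ in \eqref{constants} is $\gamma(a,t_\ast)$.
Let $\bar b=(t_\ast+\vartheta)/2$.

\begin{proposition}\label{Pr_recovery}
Let $t_0<a\le t_\ast$.
\begin{description}
\item[$i)$] For every $\varepsilon\in(0,1/2)$ there is $C_\varepsilon>0$ such that, if $b\in[t_\ast,\bar b]$ and $b-a\ge\delta^\varepsilon$, then
\[
r^+(b,\delta)\le C_\varepsilon\,\delta^{(1-2\varepsilon)\gamma(a',b)},\qquad a'=a+\varepsilon(b-a).
\]
\item[$ii)$] Let $a<t_\ast$. There is $C_1>0$ such that, if $N\ge2$ is an integer and $h=C_1\delta^{1/N}$ satisfies $Nh\le1$ and $t_\ast+h\le\bar b$, then
\[
r(t_\ast+h,\delta)\le C\big(\delta+N^{-\alpha}e^{-gN}\big).
\]
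\end{description}
\end{proposition}

\subsection{Upper Bounds for the Loss}

Consider the law that applies a constant control until a time $b$, selects a past compatible with the record, and then acts almost optimally for that past.
It gives the following estimate.

\begin{lemma}\label{Lem_upper}
For $b\in[t_\ast,\bar b]$,
\[
\Loss(\delta)\le C\big(b-t_\ast+r(b,\delta)\big),\qquad
\Loss^+(\delta)\le C\big(b-t_\ast+r^+(b,\delta)\big).
\]
\end{lemma}

A suitable choice of $b$ leads to the rates from the Introduction.

\begin{theorem}\label{Th_upper}
Under $(A.1)$--$(A.3)$, the following estimates hold as $\delta\to0$, with $\gamma$ and $g$ from \eqref{constants}.
\begin{description}
\item[$i)$] If $a=t_0$, then $\Loss(\delta)\le C\delta$.
\item[$ii)$] If $t_0<a<t_\ast$, then $\Loss^+(\delta)\le\delta^{\gamma+o(1)}$.
\item[$iii)$] If $t_0<a<t_\ast$, then $\Loss(\delta)\le CL^{-\alpha/4}e^{-\sqrt{gL}}$.
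\item[$iv)$] If $a=t_\ast$, then $\Loss(\delta)\le C(\ln L/L)^2$.
\end{description}
\end{theorem}

\begin{remark}
The loss is nondecreasing in $\delta$, so it equals zero for exact measurements, whatever $a$ is.
The history before $t_\ast$ is therefore not needed for $\varepsilon$-optimality as such.
The next section shows that it is needed for a loss of order $\delta$.
\end{remark}

\section{Lower Bounds for the Loss}\label{sec_lower}

In this section we fix a unit vector $l\in\R^n$ and consider the system
\begin{equation}\label{system_ball}
(\CD x)(t)=A(t)x(t)+u(t),\qquad u(t)\in\R^n,\quad\|u(t)\|\le1.
\end{equation}
The matrix function $A$ satisfies $(A.1)$ and the nondegeneracy condition
\begin{description}
\item[$(A.4)$] $F(\vartheta,t_\ast)^\top l\ne0$.
\end{description}
This condition says that the control at the time $t_\ast$ affects $\langle l,x(\vartheta)\rangle$.
It holds if $A=0$.
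For any $A$, it holds when $t_\ast$ is close enough to $\vartheta$.
We treat two cost functionals:
\begin{gather}
J(\omega,u)=-|\langle l,x(\vartheta)\rangle|,\label{cost1}\\
J(\omega,u)=\langle l,x(\vartheta)\rangle^2+\int_{t_\ast}^\vartheta\|u(t)\|^2\,\rd t.\label{cost2}
\end{gather}
Put
\[
q(t)=\frac{F(\vartheta,t)^\top l}{(\vartheta-t)^{1-\alpha}},\qquad
\Theta(b)=\int_{t_\ast}^b\|q(t)\|\,\rd t.
\]

\subsection{Indistinguishable Pasts}

A past that leaves almost no trace on $[a,b]$ cannot be told from its negative until the time $b$.
This forces a loss.

\begin{lemma}\label{Lem_lower}
Let $b\in(t_\ast,\vartheta)$.
Suppose that a past $\omega=(0,v)$ satisfies $\|x(t\mid\omega,0)\|\le\delta$ on $[a,b]$ and $d=\langle l,z(\omega)\rangle>0$.
\begin{description}
\item[$i)$] For the cost \eqref{cost1}, $\Loss(\delta)\ge\min\{\Theta(b),2d\}$. If $v=0$ on $[a,t_\ast)$, the same bound holds for $\Loss^+(\delta)$.
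\item[$ii)$] For the cost \eqref{cost2}, $\Loss(\delta)\ge c\,(b-t_\ast)\,d^{2/\alpha}$.
\end{description}
\end{lemma}

For $a>t_0$, the principal branch of
\begin{equation}\label{zeta}
\zeta(t)=\sqrt{\frac{t-t_0}{t-a}}
\end{equation}
maps $\overline{\mathbb C}\setminus[t_0,a]$ conformally onto the right half-plane.
On $(a,\infty)$ it decreases from $\infty$ to $1$.
The pasts in the next proposition are built from explicit functions of $\zeta$.

\begin{proposition}\label{Pr_pasts}
Let $t_0<a\le t_\ast$.
There are $b_1\in(t_\ast,\vartheta)$ and $M_0\ge2$ with the following properties.
\begin{description}
\item[$i)$] Let $b\in(t_\ast,b_1]$, and let $N$ be a real number with $M=N/\zeta(b)\ge M_0$.
Then there is a past $\omega=(0,v)$ with $v=0$ on $[a,t_\ast)$ such that
\[
\max_{t\in[a,b]}\|x(t\mid\omega,0)\|\le CN^2e^{-\pi N/2},\qquad
\langle l,z(\omega)\rangle\ge cM^{-\alpha}e^{-\pi N\gamma(a,b)/2}.
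\]
\item[$ii)$] Let $a<t_\ast$, and let $N\ge M_0$ be an integer.
Then there is a past $\omega=(0,v)$ such that, for all $h\in(0,\vartheta-t_\ast]$,
\[
\max_{t\in[a,t_\ast+h]}\|x(t\mid\omega,0)\|\le(Ch)^{N-1},\qquad
\langle l,z(\omega)\rangle\ge cN^{-\alpha}e^{-gN}.
\]
\end{description}
\end{proposition}

\subsection{Sharpness of the Upper Bounds}

\begin{theorem}\label{Th_lower}
Consider system \eqref{system_ball} under $(A.1)$ and $(A.4)$, with the cost \eqref{cost1}.
The following relations hold as $\delta\to0$.
\begin{description}
\item[$i)$] If $a=t_0$, then $\Loss(\delta)\asymp\delta$.
\item[$ii)$] If $t_0<a<t_\ast$, then $\Loss^+(\delta)=\delta^{\gamma+o(1)}$.
\item[$iii)$] If $t_0<a<t_\ast$, then $\Loss(\delta)\asymp L^{-\alpha/4}e^{-\sqrt{gL}}$.
\item[$iv)$] If $a=t_\ast$, then
\[
\Loss(\delta)=(1+o(1))\,\pi^2\,\|F(\vartheta,t_\ast)^\top l\|\,\frac{(t_\ast-t_0)(\vartheta-t_\ast)^\alpha}{\vartheta-t_0}\Big(\frac{\ln L}{L}\Big)^2.
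\]
\end{description}
\end{theorem}

The cost \eqref{cost1} is neither smooth nor convex.
The failure of power estimates does not depend on this.

\begin{theorem}\label{Th_convex}
Consider system \eqref{system_ball} under $(A.1)$ and $(A.4)$, with the cost \eqref{cost2}.
For small $\delta$, we have $\Loss(\delta)\ge e^{-C\sqrt L}$ if $t_0<a<t_\ast$, and $\Loss(\delta)\ge cL^{-2}$ if $a=t_\ast$.
\end{theorem}

\begin{remark}
A short-memory strategy uses at the time $t$ only the record on $[t-T,t]$.
If $0\le T<t_\ast-t_0$, it belongs to our class with $a=t_\ast-T$, so the lower bounds apply to it.
The upper bounds are proved for laws that keep the record from the time $a$ onwards; we do not claim them for a sliding window.
\end{remark}

\begin{example}
Let $n=1$, $(\CD x)(t)=u(t)$, $|u(t)|\le1$, $t\in[0,2]$, $t_\ast=1$, and $J=-|x(2)|$.
Here $F\equiv1/\Gamma(\alpha)$.
With the whole history, the loss is of order $\delta$.
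For $a=6/7$, formulas \eqref{constants} give $k=1/2$, $\gamma=1/3$, and $g=\ln3$, so
\[
\Loss^+(\delta)=\delta^{1/3+o(1)},\qquad\Loss(\delta)\asymp L^{-\alpha/4}e^{-\sqrt{L\ln3}}.
\]
For $a=1$,
\[
\Loss(\delta)=\frac{\pi^2+o(1)}{2\Gamma(\alpha)}\Big(\frac{\ln L}L\Big)^2.
\]
These relations hold for every $\alpha\in(0,1)$.
For the ordinary equation $\dot x=u$, in contrast, the single measurement $\widetilde x(1)$ guarantees a loss of at most $2\delta$.
\end{example}

\appendix
\section*{Appendix: Proofs}

When $t_0<a<t_\ast$, we use the function
\[
\Phi(t)=\frac{\zeta(t_\ast)-\zeta(t)}{\zeta(t_\ast)+\zeta(t)},
\]
which maps $\overline{\mathbb C}\setminus[t_0,a]$ conformally onto the unit disc.
Since $\zeta(\vartheta)/\zeta(t_\ast)=k$, a direct calculation gives
\begin{equation}\label{Phi}
\Phi(t_\ast)=0,\qquad\Phi(\vartheta)=e^{-g},\qquad
\Phi'(t)=\frac{(a-t_0)(1-\Phi^2(t))}{4(t-t_0)(t-a)}.
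\end{equation}
In particular, $c\le\Phi'\le C$ on $[t_\ast,\vartheta]$.

\begin{proof}[Proof of Proposition~\ref{Pr_structure}]
Substitute $y=y(t_0)+I^\alpha(\CD y)$ into \eqref{memory} with $b=a$.
The constant term contributes $y(t_0)(t-a)^{-\alpha}/\Gamma(1-\alpha)$.
For the other term, change the order of integration and use
\[
\alpha\int_\xi^a\frac{(\tau-\xi)^{\alpha-1}}{(t-\tau)^{1+\alpha}}\,\rd\tau
=\frac1{t-\xi}\Big(\frac{a-\xi}{t-a}\Big)^\alpha.
\]
This gives \eqref{S}.

For $t\ge a$, the definition of the Caputo derivative yields
\[
\Gamma(1-\alpha)\int_{t_0}^t(\CD y)(\tau)\,\rd\tau
=\int_a^t\frac{y(\tau)\,\rd\tau}{(t-\tau)^\alpha}
+\Big[\int_{t_0}^a\frac{y(\tau)\,\rd\tau}{(t-\tau)^\alpha}-\frac{y(t_0)(t-t_0)^{1-\alpha}}{1-\alpha}\Big].
\]
The bracket is continuous for $t\ge a$, and its derivative for $t>a$ is $-\Gamma(1-\alpha)m_a(t)$.
The first integral on the right has norm at most $C\delta$ on $[a,b]$.
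On $[s,b]$ we have $\|\CD y\|=\|Ay\|\le C\delta$.
Taking increments between $t'$ and $t''$ proves \eqref{means}.

Finally, apply \eqref{repr} with $\varphi=0$ and $t=\vartheta$.
We have $\|y(b)\|\le2\delta$ and
\[
\|m_b(\tau)-m_a(\tau)\|\le\frac{2\delta}{\Gamma(1-\alpha)(\tau-b)^\alpha},\qquad
\int_b^\vartheta\frac{\rd\tau}{(\tau-b)^\alpha(\vartheta-\tau)^{1-\alpha}}=\Gamma(\alpha)\Gamma(1-\alpha).
\]
Together with $(\tau-a)^{-\alpha}\le(\tau-b)^{-\alpha}$, these relations give both inequalities in \eqref{terminal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pr_recovery}]
Take a pair of pasts admitted in the definition of $r^+$ in part $i)$, or of $r$ in part $ii)$.
Let $S$ denote one coordinate of the function \eqref{S}.
It is holomorphic in $\overline{\mathbb C}\setminus[t_0,a]$ and real at real points.
Since $y(t_0)$ and $\CD y$ are uniformly bounded, there is a constant $K$, independent of the pasts, such that
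\begin{equation}\label{S_bounds}
|\im S|\le K\ \text{ in }\overline{\mathbb C}\setminus[t_0,a],\qquad
|S^{(j)}(t)|\le Kj!\,(t-a)^{-j}\ \text{ for }t>a,\ j\ge0.
\end{equation}
The first bound follows from $\int_\R|\im t|\,|t-\xi|^{-2}\,\rd\xi=\pi$ for nonreal $t$.
The second follows from $(a-\xi)^\alpha(t-\xi)^{-j-1}\le(a-\xi)^{\alpha-1}(t-a)^{-j}$.

\smallskip
$i)$ Consider
\[
\mu(p)=\int_{a'}^{a+p(b-a)}\frac{S(t)}{(t-a)^\alpha}\,\rd t,\qquad p\in[\varepsilon,1].
\]
By \eqref{means} with $s=a$, we have $|\mu|\le C\delta$.
Put $j=\lceil1/\varepsilon\rceil$.
By \eqref{S_bounds}, $|\mu^{(j)}|\le C_\varepsilon$.
The Landau--Kolmogorov inequality on the interval $[\varepsilon,1]$ (see \cite[Ch.~2]{DL}) states that
\[
\|\mu'\|_\infty\le C_\varepsilon\big(\|\mu\|_\infty+\|\mu\|_\infty^{1-1/j}\|\mu^{(j)}\|_\infty^{1/j}\big).
\]
Hence $|\mu'|\le C_\varepsilon\delta^{1-\varepsilon}$.
Since $b-a\ge\delta^\varepsilon$, we get $|S|\le C_\varepsilon\delta^{1-2\varepsilon}$ on $[a',b]$.

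By \eqref{S_bounds}, the function $\widehat S=\tanh(\pi S/(4K))$ is holomorphic, $|\widehat S|\le1$, and $c|S|\le|\widehat S|\le C|S|$ on $(a,\infty)$.
The map $t\mapsto\sqrt{(t-b)/(t-t_0)}$ takes $\overline{\mathbb C}\setminus[t_0,b]$ conformally onto the right half-plane.
It takes the two banks of $[a',b]$ onto the segment with endpoints $\pm i\sqrt{(b-a')/(a'-t_0)}$.
The harmonic measure of these banks at a point $t\in(b,\vartheta]$ therefore equals
\[
\frac2\pi\arctan\sqrt{\frac{(b-a')(t-t_0)}{(a'-t_0)(t-b)}}.
\]
This expression decreases in $t$.
At $t=\vartheta$ it equals $\gamma(a',b)$, because
\[
(b-a')(\vartheta-t_0)+(a'-t_0)(\vartheta-b)=(b-t_0)(\vartheta-a').
\]
By the two-constants theorem \cite[Sect.~4.3]{Ran}, a holomorphic function bounded by $1$ in the domain and by $\eta\le1$ on a boundary arc is bounded by $\eta$ raised to the harmonic measure of that arc.
Applying this to $\widehat S$ gives $|S|\le C_\varepsilon\delta^{(1-2\varepsilon)\gamma(a',b)}$ on $(b,\vartheta]$.
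Now use \eqref{terminal}.

\smallskip
$ii)$ For the moment, let $h>0$ be any number with $Nh\le1$ and $b=t_\ast+h\le\bar b$.
The function $H=S\circ\Phi^{-1}$ is holomorphic in the unit disc, with $|\im H|\le K$ and $|H(0)|\le K$.
Hence its Taylor coefficients are at most $2K$ in modulus.

Divide $[t_\ast,b]$ into $2N$ equal intervals and take every second one.
By \eqref{means} with $s=t_\ast$ and the mean value theorem, these intervals contain points $t_1<\dots<t_N$ with $|S(t_j)|\le CN\delta/h$.
The nodes $p_j=\Phi(t_j)$ satisfy
\[
0\le p_j\le\Phi(b)\le Ch,\qquad|p_i-p_j|\ge c\,|i-j|\,h/N.
\]
Let $P$ be the polynomial of degree less than $N$ that interpolates $H$ at these nodes.
For $p\in[\Phi(b),e^{-g}]$ we have $0\le p-p_j\le p$, and Lagrange's formula gives
\[
|P(p)|\le\frac{CN\delta}h\Big(\frac{Np}{ch}\Big)^{N-1}\sum_{j=1}^N\frac1{(j-1)!\,(N-j)!}
\le\delta\Big(\frac{C_1}h\Big)^Np^{N-1}.
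\]
Here we used that the sum equals $2^{N-1}/(N-1)!$ and that $N^{N-1}/(N-1)!\le e^N$.
The constant $C_1$ does not depend on $N$, $h$, or $\delta$.

The remainder $H(p)-P(p)$ is the product of $\prod_j(p-p_j)$ and the divided difference $H[p_1,\dots,p_N,p]$.
The divided difference of the monomial of degree $N+i$ is the complete homogeneous symmetric polynomial of degree $i$ in the $N+1$ nodes.
Summing over $i\ge0$, we obtain
\[
|H[p_1,\dots,p_N,p]|\le\frac{2K}{(1-p)\prod_j(1-p_j)}\le C,
\]
since all the nodes are at most $e^{-g}<1$ and $\sum_jp_j\le CNh\le C$.

Now take $h=C_1\delta^{1/N}$.
Then $|S(t)|\le C\Phi^{N-1}(t)$ on $[b,\vartheta]$.
By \eqref{Phi}, $\Phi(t)\le e^{-g-c(\vartheta-t)}$ on $[t_\ast,\vartheta]$.
Since $t-a\ge t_\ast-a>0$, the first inequality in \eqref{terminal} gives
\[
\|y(\vartheta)\|\le C\delta+Ce^{-gN}\int_0^\infty\xi^{\alpha-1}e^{-c(N-1)\xi}\,\rd\xi
\le C\big(\delta+N^{-\alpha}e^{-gN}\big).\qedhere
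\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem_upper}]
Let $\Lambda$ be a Lipschitz constant of $\sigma$ on a ball that contains all motions.
By \eqref{reduction}, both $|J(\omega,u)-J(\omega',u)|$ and $|\rho(\omega)-\rho(\omega')|$ are at most $\Lambda\|z(\omega)-z(\omega')\|$.

Fix $\varepsilon>0$.
Piecewise constant controls are dense in $\U(t_\ast,\vartheta)$ with respect to convergence in measure.
By \eqref{reduction} and dominated convergence, $J(\omega,\cdot)$ is continuous with respect to this convergence.
The set of all vectors $z(\omega)$ is bounded.
Taking a finite net in it, we get a finite set $\mathcal V$ of piecewise constant controls that contains an $\varepsilon$-optimal control for every past.
Let $\Delta$ contain $b$ and all the jump points of these controls.

The law applies a fixed value $\bar u\in\USet$ on $[t_\ast,b)$.
To the record on $[a,b]$ it assigns a past $\omega'$ with $\|x(t\mid\omega',\bar u)-\widetilde x(t)\|\le\delta$ on $[a,b]$.
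Such a past exists, because the true past $\omega$ is one.
On $[b,\vartheta)$ the law applies a control $u'\in\mathcal V$ that is $\varepsilon$-optimal for $\omega'$.
Since $\|z(\omega)-z(\omega')\|\le r(b,\delta)$, the resulting control $u$ satisfies
\begin{equation}\label{upper_basic}
J(\omega,u)-\rho(\omega)\le\big(J(\omega,u)-J(\omega,u')\big)+2\Lambda\,r(b,\delta)+\varepsilon.
\end{equation}
The controls $u$ and $u'$ differ only on $[t_\ast,b)$, and $b\le\bar b$.
By \eqref{reduction}, the first term on the right is thus at most $C(b-t_\ast)$.
Let $\varepsilon\to0$.
For $\Loss^+$, require in addition that $v'=v$ on $[a,t_\ast)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th_upper}]
$i)$ For $a=t_0$, formula \eqref{S} reads $S=y(t_0)/\Gamma(1-\alpha)$.
Hence $r(t_\ast,\delta)\le C\delta$ by \eqref{terminal}.
Apply Lemma~\ref{Lem_upper} with $b=t_\ast$.

$ii)$ Apply Lemma~\ref{Lem_upper} and Proposition~\ref{Pr_recovery}\,$i)$ with $b=t_\ast$.
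The exponent obtained tends to $\gamma$ as $\varepsilon\to0$.

$iii)$ Put
\begin{equation}\label{choice_N}
N=\Big\lfloor\sqrt{L/g}-\frac{\alpha\ln L}{4g}\Big\rfloor,\qquad
\varrho=L^{-\alpha/4}e^{-\sqrt{gL}}.
\end{equation}
Both $L/N$ and $L/(N-1)$ equal $\sqrt{gL}+(\alpha/4)\ln L+O(1)$, and $N\asymp\sqrt L$.
Therefore
\begin{equation}\label{balance}
\delta^{1/N}\asymp\delta^{1/(N-1)}\asymp N^{-\alpha}e^{-gN}\asymp\varrho.
\end{equation}
For small $\delta$, the conditions of Proposition~\ref{Pr_recovery}\,$ii)$ hold and $\delta\le\varrho$.
Lemma~\ref{Lem_upper} with $b=t_\ast+C_1\delta^{1/N}$ gives $\Loss(\delta)\le C\varrho$.

$iv)$ For $\lambda>0$, put
\[
h_\lambda=\lambda^2\pi^2\,\frac{(t_\ast-t_0)(\vartheta-t_\ast)}{\vartheta-t_0}\Big(\frac{\ln L}L\Big)^2.
\]
For fixed $\varepsilon\in[0,1)$, we have
\begin{equation}\label{gamma_small}
\gamma(t_\ast+\varepsilon h_\lambda,\,t_\ast+h_\lambda)=\big(2\lambda\sqrt{1-\varepsilon}+o(1)\big)\frac{\ln L}L.
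\end{equation}
Let $\lambda>1$, and choose $\varepsilon\in(0,1/2)$ with $\lambda'=\lambda(1-2\varepsilon)\sqrt{1-\varepsilon}>1$.
Since $r=r^+$, Proposition~\ref{Pr_recovery}\,$i)$ gives
\begin{equation}\label{r_small}
r(t_\ast+h_\lambda,\delta)\le L^{-2\lambda'+o(1)}=o(h_\lambda).
\end{equation}
Apply Lemma~\ref{Lem_upper} with $b=t_\ast+h_\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem_lower}]
Fix a control law.
Put $y=x(\cdot\mid\omega,0)$, and consider the two pasts $\pm\omega=(0,\pm v)$.
By linearity, $x(\cdot\mid\pm\omega,u)=\pm y+x(\cdot\mid(0,0),u)$.
Choose the errors $\nu^\pm(t)=\mp y(\min\{t,b\})$.
On $[a,b]$ the record is then $x(\cdot\mid(0,0),u)$ in both cases.
By induction over the points of the partition, the two controls $u^\pm$ formed by the law coincide on $[t_\ast,b)$.
If $v=0$ on $[a,t_\ast)$, this remains true when the law is also given the control on that interval.

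\smallskip
$i)$ By \eqref{reduction},
\[
\langle l,x(\vartheta\mid\pm\omega,u)\rangle=\pm d+\int_{t_\ast}^\vartheta\langle q(t),u(t)\rangle\,\rd t.
\]
Hence $\rho(\pm\omega)=-d-\Theta(\vartheta)$.
The number $p=\int_{t_\ast}^b\langle q,u^\pm\rangle\,\rd t$ is the same for both signs, and $|p|\le\Theta(b)$.
We have
\[
J(\pm\omega,u^\pm)\ge-|p\pm d|-\big(\Theta(\vartheta)-\Theta(b)\big).
\]
For one of the signs, $|p\pm d|=\big|\,|p|-d\,\big|$.
For that sign the loss is at least $d+\Theta(b)-\big|\,|p|-d\,\big|$.
This is at least $\Theta(b)$ if $|p|\le d$, and at least $2d$ otherwise.

\smallskip
$ii)$ Let $\varkappa\in(0,d]$ be the root of the equation
\begin{equation}\label{kappa}
\varkappa+\int_{t_\ast}^\vartheta\|q(t)\|\min\{1,\varkappa\|q(t)\|\}\,\rd t=d.
\end{equation}
Let $u^\circ(t)$ be the projection of $-\varkappa q(t)$ onto the unit ball.
Then $\langle l,x(\vartheta\mid\omega,u^\circ)\rangle=\varkappa$, and $\langle u^\circ+\varkappa q,u-u^\circ\rangle\ge0$ for every admissible $u$.
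Consequently,
\[
J(\omega,u)-J(\omega,u^\circ)
\ge\int_{t_\ast}^\vartheta\big(2\langle u^\circ+\varkappa q,u-u^\circ\rangle+\|u-u^\circ\|^2\big)\rd t
\ge\int_{t_\ast}^\vartheta\|u-u^\circ\|^2\,\rd t.
\]
The same inequality holds for $-\omega$ and $-u^\circ$.
Since $u^+=u^-$ on $[t_\ast,b)$, the mean of the two losses is at least $\int_{t_\ast}^b\|u^\circ\|^2\,\rd t$.
By $(A.4)$, continuity of $q$, and $\varkappa\le d\le C$, this integral is at least $c(b-t_\ast)\varkappa^2$.

Finally, $\min\{1,\varkappa\|q\|\}\le(\varkappa\|q\|)^\alpha$, and $\|q\|^{1+\alpha}$ is integrable because $(1-\alpha)(1+\alpha)<1$.
So \eqref{kappa} gives $d\le C\varkappa^\alpha$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pr_pasts}]
Choose $\vartheta_1\in(t_\ast,\vartheta)$ such that $\langle l,F(\vartheta,\tau)l\rangle\ge1/(2\Gamma(\alpha))$ for $\tau\in[\vartheta_1,\vartheta]$.
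Put $b_1=(t_\ast+\vartheta_1)/2$.
We take $M_0\ge\max\{2,1/(\vartheta-\vartheta_1)\}$ and increase it finitely many times below.

\smallskip
\emph{Step 1: from a holomorphic function to a past.}
Let $s\in\{a,t_\ast\}$ and $M\ge M_0$.
Suppose that a function $Y$ has the following properties.
\begin{description}
\item[$(Y.1)$] The function $Y(t)/(t-s)$ is holomorphic and bounded outside $[t_0,a]$, vanishes at infinity, is real at real points, and extends continuously to each bank of $(t_0,a)$.
\item[$(Y.2)$] The function $w(\tau)=\pi^{-1}(s-\tau)^{\alpha-1}\im Y(\tau+i0)$, $\tau\in(t_0,a)$, tends to zero at both ends and satisfies $|w|\le C$ and $|w'|\le CM$.
\item[$(Y.3)$] $Y'\ge0$ on $[\vartheta_1,\vartheta]$.
\end{description}
We claim that there is a past $\omega=(0,v)$, with $v=0$ on $[s,t_\ast)$, such that $y=x(\cdot\mid\omega,0)$ vanishes on $[a,s]$ and
\begin{gather}
\|y(t)\|\le C\sup_{(s,t]}|Y'|,\qquad t\in(s,\vartheta],\label{y_small}\\
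\langle l,z(\omega)\rangle\ge M^{-\alpha}\Big(\frac cM\min_{[\vartheta-1/M,\vartheta]}Y'-C\sup_{(s,\vartheta_1]}|Y'|\Big).\label{y_large}
\end{gather}

Extend $w$ by zero to $[a,s]$.
It is Lipschitz and $w(t_0)=0$, so $w=I^\alpha(\CD w)$ with $\CD w=I^{1-\alpha}w'$.
Split the integral $(I^{1-\alpha}w')(t)$ at $\max\{t_0,t-1/M\}$.
Use $|w'|\le CM$ on the part next to $t$.
On the other part, integrate by parts and use $|w|\le C$.
This gives $|\CD w|\le CM^\alpha$.
For a small constant $c_0>0$, the control
\[
v(t)=c_0M^{-\alpha}\big((\CD w)(t)\,l-w(t)A(t)l\big),\qquad t\in[t_0,s),
\]
extended by zero to $[s,t_\ast)$, is therefore admissible.
It generates $y=c_0M^{-\alpha}w\,l$ on $[t_0,s]$.

By $(Y.1)$, Cauchy's formula for $Y(t)/(t-s)$ gives, for $t>s$,
\[
Y(t)=\int_{t_0}^a\frac{w(\xi)}{(s-\xi)^\alpha}\,\frac{t-s}{t-\xi}\,\rd\xi,
\qquad\text{so}\qquad
Y'(t)=\int_{t_0}^a\frac{w(\xi)(s-\xi)^{1-\alpha}}{(t-\xi)^2}\,\rd\xi.
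\]
Let $\beta$ be the probability measure on $(0,1)$ with density proportional to $p^\alpha(1-p)^{-\alpha}$.
For $X_0,X_1>0$, the substitution $p'=X_1p/(X_0(1-p)+X_1p)$ shows that
\[
\int_0^1\frac{\beta(\rd p)}{(X_0(1-p)+X_1p)^2}=X_0^{\alpha-1}X_1^{-1-\alpha}.
\]
Taking $X_0=s-\xi$ and $X_1=\tau-\xi$, we get
\[
\int_0^1Y'\big(s+p(\tau-s)\big)\,\beta(\rd p)=\int_{t_0}^a\frac{w(\xi)}{(\tau-\xi)^{1+\alpha}}\,\rd\xi,\qquad\tau>s.
\]
Since $y(t_0)=y(s)=0$, formula \eqref{repr} with $b=s$ becomes
\begin{equation}\label{y_formula}
y(t)=\frac{c_0\alpha M^{-\alpha}}{\Gamma(1-\alpha)}\int_s^t\int_0^1\frac{F(t,\tau)l}{(t-\tau)^{1-\alpha}}\,Y'\big(s+p(\tau-s)\big)\,\beta(\rd p)\,\rd\tau.
\end{equation}
This proves \eqref{y_small}.

To prove \eqref{y_large}, recall that $z(\omega)=y(\vartheta)$, and take the inner product of \eqref{y_formula} with $l$ at $t=\vartheta$.
The part of the double integral where $s+p(\tau-s)\le\vartheta_1$ is at most $C\sup_{(s,\vartheta_1]}|Y'|$ in modulus.
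On the remaining part $\tau>\vartheta_1$, so the integrand is nonnegative by $(Y.3)$ and the choice of $\vartheta_1$.
Of that part we keep only the rectangle
\[
\vartheta-\tau<\frac1{2M},\qquad1-p<\frac1{2M(\vartheta-s)}.
\]
There $s+p(\tau-s)>\vartheta-1/M$.
The measure of the rectangle with respect to $(\vartheta-\tau)^{\alpha-1}\rd\tau\,\beta(\rd p)$ is at least $cM^{-\alpha}M^{\alpha-1}=c/M$.
This proves the claim.

\smallskip
\emph{Step 2: proof of $i)$.}
Take $s=a$, write $\zeta_b=\zeta(b)$, and put
\[
Y(t)=B(\zeta(t))\,Q(\zeta(t)),\qquad
B(\zeta)=\frac{\zeta^2}{(1+\zeta)^8},\qquad
Q(\zeta)=2e^{-\pi N/2}\cosh\Big(N\arccos\frac\zeta{\zeta_b}\Big).
\]
The values of $\arccos$ on the two banks of $(1,\infty)$ differ only in sign.
Hence $Q$ is holomorphic in $\mathbb C\setminus(-\infty,-\zeta_b]$.
In the closed right half-plane the real part of $\arccos$ lies in $[0,\pi/2]$, so $|Q|\le2$ there.
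On the imaginary axis, in the same way, $|Q'(\zeta)|\le2N/|\zeta_b^2-\zeta^2|^{1/2}\le2M$.
By \eqref{zeta},
\begin{equation}\label{zeta_der}
t-a=\frac{a-t_0}{\zeta^2-1},\qquad\zeta'=-\frac{(\zeta^2-1)^2}{2(a-t_0)\zeta}.
\end{equation}
The first equality implies $(Y.1)$.
On the cut, $\zeta$ is purely imaginary and $a-\tau=(a-t_0)/(1+|\zeta|^2)$.
Therefore
\[
|Y|\le\frac{2|\zeta|^2}{(1+|\zeta|^2)^4}\le C(\tau-t_0)(a-\tau)^3,\qquad
|Y'|\le C\,\frac{1+M|\zeta|}{(1+|\zeta|^2)^2}\le CM(a-\tau).
\]
These bounds imply $(Y.2)$.

On the positive real axis we have
\[
\begin{array}{lll}
Q=2e^{-\pi N/2}\cosh N\theta,&
Q'=-2Me^{-\pi N/2}\,\dfrac{\sinh N\theta}{\sin\theta}&
\text{for }\zeta=\zeta_b\cos\theta,\ 0<\theta<\pi/2,\\[3mm]
Q=2e^{-\pi N/2}\cos N\theta,&
Q'=-2Me^{-\pi N/2}\,\dfrac{\sin N\theta}{\sinh\theta}&
\text{for }\zeta=\zeta_b\cosh\theta,\ \theta>0.
\end{array}
\]
So $|Q|$ and $|Q'|$ decrease on $(0,\zeta_b]$.
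On $[\zeta_b,\infty)$ they do not exceed their values at $\zeta_b$, which are $2e^{-\pi N/2}$ and $2MNe^{-\pi N/2}$.
By \eqref{zeta_der}, $|Y'(t)|\le C\big(|Q(\zeta(t))|+|Q'(\zeta(t))|\big)$ for real $t>a$.
Since $M\le N$, we get
\begin{equation}\label{Y_small}
|Y'|\le CN^2e^{-\pi N/2}\quad\text{on }(a,b].
\end{equation}

For $t\in[\vartheta_1,\vartheta]$, we have $\zeta(t)/\zeta_b\le\zeta(\vartheta_1)/\zeta(b_1)<1$.
The corresponding angle $\theta$ is thus bounded away from zero, uniformly in $b$.
Put $\psi(t)=N\arcsin(\zeta(t)/\zeta_b)=N(\pi/2-\theta)$.
On $[\vartheta_1,\vartheta]$ we have
\[
e^{-\psi}\le Q\le2e^{-\psi},\qquad cMe^{-\psi}\le-Q'\le CMe^{-\psi},\qquad cM\le-\psi'\le CM.
\]
The functions $B$ and $-\zeta'$ are bounded below there by a positive constant.
For large $M_0$, the term $BQ'\zeta'$ dominates in $Y'$, and so $Y'\ge cMe^{-\psi}$ on $[\vartheta_1,\vartheta]$.
This gives $(Y.3)$.
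Using also the monotonicity properties of $|Q|$ and $|Q'|$, we obtain
\[
\min_{[\vartheta-1/M,\vartheta]}Y'\ge cMe^{-\psi(\vartheta)},\qquad
\sup_{(a,\vartheta_1]}|Y'|\le CMe^{-\psi(\vartheta_1)}\le CMe^{-cM}e^{-\psi(\vartheta)}.
\]
For large $M_0$, estimate \eqref{y_large} now yields $\langle l,z(\omega)\rangle\ge cM^{-\alpha}e^{-\psi(\vartheta)}$.
By \eqref{zeta}, $\psi(\vartheta)=\pi N\gamma(a,b)/2$.
Together with \eqref{y_small} and \eqref{Y_small}, this proves $i)$.

\smallskip
\emph{Step 3: proof of $ii)$.}
Take $s=t_\ast$, $M=N$, and $Y=\Phi^N(1-\Phi^2)^2$.
Then $Y(t_\ast)=0$, condition $(Y.1)$ holds, and
\[
Y'=\Phi^{N-1}\big(N-(N+4)\Phi^2\big)(1-\Phi^2)\,\Phi'.
\]
On the cut, $|\Phi|=1$ and
\[
|1-\Phi^2|=\frac{4\zeta(t_\ast)|\zeta|}{\zeta^2(t_\ast)+|\zeta|^2}\le C\sqrt{(\tau-t_0)(a-\tau)}.
\]
By \eqref{Phi}, the product $(1-\Phi^2)\Phi'$ is bounded there.
So on the cut $|Y|\le4$ and $|Y'|\le CN$, and $Y$ tends to zero at its ends.
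The factor $(t_\ast-\tau)^{\alpha-1}$ is smooth on $[t_0,a]$, and $(Y.2)$ follows.

On $[t_\ast,\vartheta]$ we have $0\le\Phi\le e^{-g}<1$.
For large $M_0$, this gives
\[
cN\Phi^{N-1}\le Y'\le CN\Phi^{N-1}\quad\text{on }[t_\ast,\vartheta].
\]
In particular, $(Y.3)$ holds.
Since $\Phi(t_\ast+h)\le Ch$ and $y=0$ on $[a,t_\ast]$, estimate \eqref{y_small} gives the first inequality in $ii)$.
Since $\Phi(\vartheta-1/N)\ge e^{-g}-C/N$, estimate \eqref{y_large} gives
\[
\langle l,z(\omega)\rangle\ge N^{-\alpha}\big(ce^{-gN}-CN\Phi^{N-1}(\vartheta_1)\big).
\]
As $\Phi(\vartheta_1)<e^{-g}$, the second inequality in $ii)$ follows for large $M_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th_lower}]
The upper bounds in $i)$--$iii)$ are given by Theorem~\ref{Th_upper}.
By $(A.4)$, $\Theta(b)>0$ for $b>t_\ast$, and
\begin{equation}\label{Theta}
\Theta(t_\ast+h)=(1+o(1))\|q(t_\ast)\|\,h\qquad\text{as }h\to0.
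\end{equation}
Each lower bound is obtained from Lemma~\ref{Lem_lower}\,$i)$.

$i)$ Take $v(t)=c\,\delta F(\vartheta,t)^\top l$.
For a small constant $c$, this control is admissible, and $\|x(t\mid\omega,0)\|\le\delta$ on $[t_0,\vartheta]$.
Moreover,
\[
d=c\,\delta\int_{t_0}^{t_\ast}\frac{\|F(\vartheta,t)^\top l\|^2}{(\vartheta-t)^{1-\alpha}}\,\rd t,
\]
and the integral is positive by $(A.4)$.
Apply the lemma with $b=\bar b$.

$ii)$ Use Proposition~\ref{Pr_pasts}\,$i)$ with
\begin{equation}\label{choice_N2}
N=\frac2\pi(L+3\ln L).
\end{equation}
Then $CN^2e^{-\pi N/2}\le\delta$ for small $\delta$.
Provided that $M=N/\zeta(b)\ge M_0$, we obtain a past to which the lemma applies, with $v=0$ on $[a,t_\ast)$ and
\begin{equation}\label{d_bound}
d\ge cM^{-\alpha}\big(\delta L^{-3}\big)^{\gamma(a,b)}.
\end{equation}
For fixed $b\in(t_\ast,b_1]$ we have $M\asymp L$, and hence $\Loss^+(\delta)\ge\delta^{\gamma(a,b)+o(1)}$.
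Let $b\downarrow t_\ast$.

$iii)$ Use Proposition~\ref{Pr_pasts}\,$ii)$ with $N$ from \eqref{choice_N}, and choose $h$ such that $(Ch)^{N-1}=\delta$.
By \eqref{balance}, $h\asymp\varrho$ and $d\ge c\varrho$.
The lemma with $b=t_\ast+h$ and \eqref{Theta} give $\Loss(\delta)\ge c\varrho$.

$iv)$ Let $\lambda\in(0,1)$ and $b=t_\ast+h_\lambda$, and take $N$ from \eqref{choice_N2}.
Then $\zeta(b)\asymp L/\ln L$, so $M\asymp\ln L\to\infty$.
By \eqref{d_bound} and \eqref{gamma_small} with $\varepsilon=0$, we have $d\ge L^{-2\lambda+o(1)}$.
Hence $d/h_\lambda\to\infty$, and the lemma gives $\Loss(\delta)\ge\Theta(t_\ast+h_\lambda)$ for small $\delta$.

Now let $\lambda>1$ and $b=t_\ast+h_\lambda$, and take $\bar u=0$ in the proof of Lemma~\ref{Lem_upper}.
For the cost \eqref{cost1}, the first term on the right of \eqref{upper_basic} is at most $\Theta(b)$.
By \eqref{r_small}, $\Loss(\delta)\le\Theta(t_\ast+h_\lambda)+o(h_\lambda)$.

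Letting $\lambda\to1$ in both estimates and using \eqref{Theta}, we get $\Loss(\delta)=(1+o(1))\|q(t_\ast)\|\,h_1$.
This is the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th_convex}]
Let $t_0<a<t_\ast$.
Take the past and the number $h$ from part $iii)$ of the previous proof.
Lemma~\ref{Lem_lower}\,$ii)$ gives $\Loss(\delta)\ge c\varrho^{1+2/\alpha}\ge e^{-C\sqrt L}$.

Let $a=t_\ast$.
Take $N$ from \eqref{choice_N2}, and define $b$ by $\zeta(b)=N/M_0$.
Then $b-t_\ast\asymp L^{-2}$ and $\gamma(a,b)\le C/L$, so \eqref{d_bound} gives $d\ge c$.
Lemma~\ref{Lem_lower}\,$ii)$ yields $\Loss(\delta)\ge cL^{-2}$.
\end{proof}

\end{document}
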